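\documentclass[12pt]{amsart}

\usepackage{mathtools,amssymb,amsthm}
\usepackage[hmargin=1in,height=8.6in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title[A short proof of the dividend--injection dichotomy]{A short proof of the dichotomy for capital injections and absolutely continuous dividends in a diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}


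\begin{abstract}
We consider a diffusion surplus from which dividends are paid at a rate bounded by a function of the surplus, and into which capital may be injected at a proportional cost. Gu\'erin, Mata, Renaud and Roch proved that it is optimal to pay at the maximal rate above a threshold and either never to inject or to reflect the surplus at zero, according to a test at the origin. We give a short, self-contained proof of their theorem. It consists of a shooting argument for an ordinary differential equation, a second-derivative test and one verification inequality. It uses no dynamic programming principle, viscosity solutions or concavity. We assume only that the volatility is positive and Lipschitz, that the drift is locally Lipschitz with slope at most a constant smaller than the discount rate, and that the bound on the dividend rate is continuous and nonnegative. These hypotheses are weaker than the original ones.

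\medskip
\noindent AMS 2020 Subject Classifications: 93E20, 60J60, 34B40.
\end{abstract}

\maketitle

\section{Introduction}

We revisit the control problem solved by Gu\'erin, Mata, Renaud and Roch in \cite{GMRRb}. The surplus of a firm follows a one-dimensional diffusion. Its shareholders collect dividends, at a rate that cannot exceed a given function of the surplus, and they are free to inject capital at a proportional cost or to let the firm be ruined. Theorem~4.4 of \cite{GMRRb} says that one of two strategies is optimal:
\begin{enumerate}
\item a \emph{pure refraction strategy}, which pays at the maximal rate above a threshold, pays nothing below it, and never injects;
\item a \emph{refraction-reflection strategy}, which pays by a rule of the same kind and injects just enough to keep the surplus nonnegative.
\end{enumerate}
It also gives two equivalent tests, both read at the origin, for choosing between them.

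Alternatives of this type go back to L{\o}kka and Zervos \cite{LZ}, who treated singular dividends in a Brownian model. For general diffusions with a constant bound on the dividend rate, Zhu \cite{Zhu} studied the problem without injections, and Zhu and Yang \cite{ZY} the problem with mandatory injections. For a Brownian model with a concave bound, the dichotomy is due to Renaud, Roch and Simard \cite{RRS}. When that bound is affine, Mastromonaco, Fendri, Renaud and Simard \cite{MFRS} derive it without viscosity solutions, from explicit formulas and the known solutions of the two subproblems.

For a general diffusion with a state-dependent bound, the only proof we know is that of \cite{GMRRb}. It starts from the value function of the problem with mandatory injections. The dynamic programming principle shows that this function is a viscosity solution of a Hamilton--Jacobi--Bellman (HJB) equation. The authors compute its derivative at zero, prove its concavity by studying its concave envelope, establish its regularity, and match it with the performance of a refraction-reflection strategy. They take the solution of the problem without injections from \cite{GMRRa}. A concatenation of strategies and a comparison principle then give the dichotomy.

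Our proof treats both subproblems at once and uses no result from these papers. It has three steps. First, we view the HJB equation as an initial value problem, whose solutions are automatically of class $\cC^2$, and we select solutions of at most linear growth by shooting. Second, a second-derivative test shows that $\max(v',1)$ is nonincreasing for such a solution $v$. Third, It\^o's formula gives a single inequality, from which we read the solutions of the two subproblems, the dichotomy, and the equivalence of the two tests.

The main saving comes from the second step. A verification argument does not need $v$ to be concave: it only needs to know where $v'$ stands relative to $1$ and to the cost of injections. At slopes larger than $1$, the bound on the dividend rate disappears from the equation, so its shape is irrelevant. As a by-product, we can drop the concavity of the drift, its positivity at zero, and the concavity and monotonicity of the bound.

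The tools themselves are classical. Shooting with two disjoint open sets is a textbook method \cite{HM}, and shooting was applied to the HJB equation of a harvesting problem by Cohen, Hening and Sun \cite{CHS}. Bounding the slope of the drift by the discount rate goes back to Shreve, Lehoczky and Gaver \cite{SLG}. The verification step follows the pattern of \cite{LZ}. To compare the two tests we use the threshold of one subproblem in the other, as is done for the Brownian model in \cite[Section~3]{MFRS}.

\subsection{Model and problem formulation}

We keep the notation of \cite{GMRRb}. Fix a discount rate $q>0$ and a unit cost of injections $\beta>1$. The drift $\mu$, the volatility $\sigma$ and the bound $F$ satisfy the following conditions throughout.

\begin{assump}\label{ass}\leavevmode
\begin{enumerate}
\item The function $\mu\colon[0,\infty)\to\R$ is locally Lipschitz, and $x\mapsto\mu(x)-\kappa x$ is nonincreasing for some $\kappa\in(0,q)$.
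\item The function $\sigma\colon[0,\infty)\to(0,\infty)$ is Lipschitz.
\item The function $F\colon[0,\infty)\to[0,\infty)$ is continuous.
\end{enumerate}
\end{assump}

We extend these functions to $(-\infty,0)$ by their values at $0$; this only affects the surplus after ruin. Derivatives at $0$ of functions on $[0,\infty)$ are right derivatives.

Let $W$ be a Brownian motion on a filtered probability space satisfying the usual conditions. A strategy $\pi=(\ell,K)$ consists of a progressively measurable dividend rate $\ell$ and an adapted, nondecreasing, c\`adl\`ag injection process $K$ with $K_{0-}=0$. The controlled surplus $X=X^\pi$ solves
\begin{equation}\label{eq:X}
\diff X_t=(\mu(X_t)-\ell_t)\,\diff t+\sigma(X_t)\,\diff W_t+\diff K_t,\qquad X_{0-}=x\geq0.
\end{equation}
The set $\Pi$ of admissible strategies is defined by the conditions
\[
0\leq\ell_t\leq F(X_t)\ \text{ for all }t\geq0,\qquad \E_x\int_{[0,\infty)}e^{-qt}\,\diff K_t<\infty.
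\]
With the ruin time $\tau=\inf\{t\geq0: X_t<0\}$, the performance of $\pi\in\Pi$ is
\[
J(x;\pi)=\E_x\left[\int_0^{\tau}e^{-qt}\ell_t\,\diff t-\beta\int_{[0,\tau)}e^{-qt}\,\diff K_t\right].
\]
Let $\Pi_d$ be the set of admissible strategies with $K\equiv0$, and $\Pi_c$ the set of those with $X_t\geq0$ for all $t$. The three value functions are
\[
V(x)=\sup_{\pi\in\Pi}J(x;\pi),\qquad V_d(x)=\sup_{\pi\in\Pi_d}J(x;\pi),\qquad V_c(x)=\sup_{\pi\in\Pi_c}J(x;\pi).
\]

\begin{remark}\label{rk:hyp}
In \cite[Theorem~4.4]{GMRRb}, $\mu$ is differentiable and concave with $\mu'(0)<q$ and $\mu(0)>0$; $\sigma$ is Lipschitz and bounded away from zero; and $F$ is nonnegative, differentiable, concave and nondecreasing. Assumption~\ref{ass} then holds with any $\kappa\in(\max(\mu'(0),0),q)$.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:ode} contains the two analytical steps, and Section~\ref{sec:verif} the verification inequality. The dichotomy, Theorem~\ref{thm:main}, is stated and proved in Section~\ref{sec:main}. Appendix~\ref{app} checks that the candidate strategies are well defined and admissible, and gives the estimate needed to pass to the limit in It\^o's formula.

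\section{Analytical properties of the HJB equation}\label{sec:ode}

Write $\cL v=\frac12\sigma^2v''+\mu v'$. Since $\sup_{0\leq\ell\leq F}\ell(1-v')=F\,(1-v')^+$, the HJB equation for the dividend rate is
\begin{equation}\label{eq:HJB}
(\cL-q)v+F\,(1-v')^+=0\quad\text{on }[0,\infty).
\end{equation}

\begin{definition}
A solution $v\in\cC^2[0,\infty)$ of \eqref{eq:HJB} is \emph{moderate} if there is a constant $C\geq0$ such that $-C\leq v(x)\leq x+C$ for all $x\geq0$.
\end{definition}

Set $h(x)=\mu(x)-qx$, which is a decreasing function. If $v$ solves \eqref{eq:HJB}, if $p\geq1$ and if $w(x)=v(x)-px$, then
\begin{equation}\label{eq:crit}
\tfrac12\sigma^2w''=qw-ph\quad\text{at every point where }w'=0.
\end{equation}
We will also use an elementary fact: for $g\in\cC^1[x_0,\infty)$ and $c\in\R$,
\begin{equation}\label{eq:elem}
\text{if $g'\leq0$ wherever $g>c$, then $g\leq\max(g(x_0),c)$ on $[x_0,\infty)$.}
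\end{equation}
Indeed, $g$ is then nonincreasing on each component of $\{g>c\}$.

\subsection{Existence of moderate solutions}

\begin{proposition}\label{prop:exist}
There exist moderate solutions $v_d$ and $v_c$ with $v_d(0)=0$ and $v_c'(0)=\beta$.
\end{proposition}

\begin{proof}
Equation \eqref{eq:HJB} gives $v''$ as a continuous function of $(x,v,v')$ that is globally Lipschitz in $(v,v')$, uniformly for $x$ in compact sets. Hence any initial data $(v(0),v'(0))$ determine a unique solution on $[0,\infty)$, and $(v(x),v'(x))$ depends continuously on these data. For $s\in\R$, let $v_s$ be the solution with data $(0,s)$ if we are looking for $v_d$, and with data $(s,\beta)$ if we are looking for $v_c$. Put $m=\mu(0)/q$ and consider the open sets
\begin{align*}
A_+&=\{s:\ v_s(x_0)>x_0+m\text{ and }v_s'(x_0)>1\text{ for some }x_0\geq0\},\\
A_-&=\{s:\ v_s(x_0)<0\text{ and }v_s'(x_0)<0\text{ for some }x_0\geq0\}.
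\end{align*}

\emph{The sets are disjoint.} Let $s\in A_+$, with $x_0$ as in the definition, and let $w(x)=v_s(x)-x$. If $w'$ had a first zero $x_1>x_0$, we would have $w(x_1)>m$ and $w''(x_1)\leq0$. This contradicts \eqref{eq:crit}, because $qw(x_1)>h(0)\geq h(x_1)$. So $v_s'>1$ on $[x_0,\infty)$.

Now let $s\in A_-$. If $v_s'$ had a first zero $x_1>x_0$, we would have $v_s(x_1)<0$ and $v_s''(x_1)\geq0$. But \eqref{eq:HJB} gives $\frac12\sigma^2v_s''=qv_s-F<0$ at $x_1$. So $v_s'<0$ on $[x_0,\infty)$, and $s\notin A_+$.

\emph{The sets are nonempty.} For $s\neq0$, the function $u=v_s/|s|$ solves
\[
(\cL-q)u+F\,(\varepsilon-u')^+=0
\]
with $\varepsilon=1/|s|$. Let $s\to\pm\infty$. By continuous dependence on $\varepsilon$ and on the data, $(u,u')$ converges pointwise to $(u_\pm,u_\pm')$, where $u_\pm$ solves this equation with $\varepsilon=0$ and with data $(0,\pm1)$ in the first case, $(\pm1,0)$ in the second. In the second case, $u_\pm''(0)=\pm2q/\sigma^2(0)$. In both cases, therefore, $\pm u_\pm(\delta)>0$ and $\pm u_\pm'(\delta)>0$ for some small $\delta>0$. Thus $v_s(\delta)$ and $v_s'(\delta)$ both tend to $\pm\infty$, and eventually $s\in A_\pm$.

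Since $\R$ is connected, some $s$ belongs to neither set. For this $s$, apply \eqref{eq:elem} to $g(x)=v_s(x)-x$ with $c=m$, and to $g=-v_s$ with $c=0$. We obtain
\[
\min(v_s(0),0)\leq v_s(x)\leq x+\max(v_s(0),m),\qquad x\geq0.\qedhere
\]
\end{proof}

\subsection{The threshold of a moderate solution}

\begin{proposition}\label{prop:shape}
If $v$ is a moderate solution, then $\max(v',1)$ is nonincreasing, and the \emph{threshold} $b=\inf\{x\geq0:v'(x)\leq1\}$ of $v$ is finite. In particular,
\begin{equation}\label{eq:shape}
v'>1\text{ on }[0,b),\qquad v'\leq1\text{ on }[b,\infty),\qquad v'\leq\max(v'(0),1)\text{ on }[0,\infty).
\end{equation}
\end{proposition}

\begin{proof}
If the first claim fails, there are $x<y$ and $p>1$ with $v'(x)<p<v'(y)$. The function $w(z)=v(z)-pz$ satisfies $w'(x)<0<w'(y)$, and it tends to $-\infty$ at infinity because $v$ is moderate. So it attains its minimum over $[x,y]$ at some $z_1\in(x,y)$, and its maximum over $[y,\infty)$ at some $z_2>y$, with $w(z_1)<w(y)<w(z_2)$. As $w''(z_1)\geq0\geq w''(z_2)$, identity \eqref{eq:crit} yields
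\[
ph(z_1)\leq qw(z_1)<qw(z_2)\leq ph(z_2).
\]
This is impossible, since $h$ is decreasing.

Suppose next that $b=\infty$, so that $v'>1$ everywhere. Fix $p\in(1,q/\kappa)$. Wherever $v'(x)<p$, we have
\[
\tfrac12\sigma^2(x)v''(x)=qv(x)-\mu(x)v'(x)\geq qv(0)-p|\mu(0)|+(q-p\kappa)x,
\]
and the right-hand side is positive on some half-line $[x_0,\infty)$. By \eqref{eq:elem} with $g=-v'$ and $c=-p$, we get $v'\geq\min(v'(x_0),p)>1$ on that half-line. This contradicts $v(x)\leq x+C$.
\end{proof}

\section{Refraction strategies and a verification inequality}\label{sec:verif}

\subsection{Pure refraction and refraction-reflection strategies}

Fix a level $r\geq0$ and take $\ell_t=F(X_t)\ind_{\{X_t\geq r\}}$ in \eqref{eq:X}. The pure refraction strategy $\pi_d^r$ has $K\equiv0$. The refraction-reflection strategy $\pi_c^r$ is defined by requiring that $X\geq0$ and that $K$ be continuous, start from $0$ and increase only when $X=0$. Let
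\[
k(r)=\E_0\int_0^\infty e^{-qt}\,\diff K_t\qquad\text{under }\pi_c^r.
\]
For any strategy, we write $\theta_n=n\wedge\inf\{t\geq0:|X_t|\geq n\}$.

\begin{lemma}\label{lem:adm}
For all $r,x\geq0$, the strategies $\pi_d^r$ and $\pi_c^r$ are well defined, and they belong to $\Pi_d$ and $\Pi_c$, respectively. Under each of them, $n\,\E_x[e^{-q\theta_n}]\to0$ as $n\to\infty$. Moreover, $0<k(r)<\infty$.
\end{lemma}

The proof is in Appendix~\ref{app}.

\subsection{The verification inequality}

We use the convention $e^{-q\tau}=0$ on $\{\tau=\infty\}$.

\begin{proposition}\label{prop:verif}
Let $v$ be a moderate solution with threshold $b$, and let $x\geq0$. For every $\pi\in\Pi$, the inequality
\begin{equation}\label{eq:verif}
J(x;\pi)\leq v(x)-v(0)\,\E_x[e^{-q\tau}]+(\gamma-\beta)\,\E_x\int_{[0,\tau)}e^{-qt}\,\diff K_t
\end{equation}
holds with $\gamma=\max(v'(0),1)$. If $\pi$ is $\pi_d^r$ or $\pi_c^r$, it also holds with $\gamma=v'(0)$, and it is then an equality when $r=b$.
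\end{proposition}

\begin{proof}
On $\{\tau<\infty\}$, right-continuity gives $X_\tau\leq0$, while $X_\tau=X_{\tau-}+\Delta K_\tau$ is a sum of nonnegative terms. Hence $X_\tau=0$ and $\Delta K_\tau=0$. Also, $\theta_n\uparrow\infty$ because $X$ is c\`adl\`ag. Set $T_n=\theta_n\wedge\tau$. It\^o's formula and \eqref{eq:HJB} give
\begin{multline}\label{eq:ito}
\int_0^{T_n}e^{-qt}\ell_t\,\diff t
=v(x)-v(0)e^{-q\tau}\ind_{\{\tau\leq\theta_n\}}+\int_{[0,T_n]}e^{-qt}D_t\,\diff K_t\\
-\int_0^{T_n}e^{-qt}G_t\,\diff t-R_n+\int_0^{T_n}e^{-qt}(\sigma v')(X_t)\,\diff W_t,
\end{multline}
where
\begin{gather*}
D_t=\int_0^1v'(X_{t-}+u\,\Delta K_t)\,\diff u,\qquad R_n=e^{-q\theta_n}v(X_{\theta_n})\ind_{\{\theta_n<\tau\}},\\
G_t=F(X_t)(1-v'(X_t))^+-\ell_t\,(1-v'(X_t)).
\end{gather*}
The stochastic integral has mean zero, since $X_t\in[0,n]$ for $t<T_n$.

We have $G_t\geq0$ by admissibility, and $R_n\geq-Ce^{-q\theta_n}$ because $v\geq-C$. By \eqref{eq:shape}, $D_t\leq\max(v'(0),1)$. Under $\pi_d^r$ and $\pi_c^r$, moreover, $D_t=v'(0)$ for $\diff K$-almost every $t$. Insert these bounds in \eqref{eq:ito}, take expectations and let $n\to\infty$. Monotone convergence, together with $\E_x[e^{-q\theta_n}]\to0$, gives
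\[
\E_x\int_0^\tau e^{-qt}\ell_t\,\diff t\leq v(x)-v(0)\,\E_x[e^{-q\tau}]+\gamma\,\E_x\int_{[0,\tau)}e^{-qt}\,\diff K_t.
\]
Subtracting the expected cost of injections, which is finite, yields \eqref{eq:verif}.

Under $\pi_d^b$ and $\pi_c^b$, we have $G_t=0$ by \eqref{eq:shape}. For $n>x$, we also have $\E_x|R_n|\leq(n+C)\,\E_x[e^{-q\theta_n}]$, which tends to $0$ by Lemma~\ref{lem:adm}. The same passage to the limit therefore gives equality.
\end{proof}

\section{Optimal dividends and capital injections}\label{sec:main}

\subsection{Solution to the general problem}

We can now state the dichotomy.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the value functions $V_d$ and $V_c$ are $\cC^2$ solutions of \eqref{eq:HJB}, with $V_d(0)=0$ and $V_c'(0)=\beta$. The levels
\[
b_d=\inf\{x\geq0:V_d'(x)\leq1\},\qquad b_c=\inf\{x\geq0:V_c'(x)\leq1\}
\]
are finite, with $b_c>0$. The strategy $\pi_d^{b_d}$ is optimal in $\Pi_d$, and $\pi_c^{b_c}$ is optimal in $\Pi_c$.

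Furthermore, $V_c(0)$ and $V_d'(0)-\beta$ have the same sign, and the following alternative holds.
\begin{enumerate}
\item If $V_c(0)>0$, or equivalently $V_d'(0)>\beta$, then $V=V_c$ and the refraction-reflection strategy $\pi_c^{b_c}$ is optimal in $\Pi$.
\item If $V_c(0)<0$, or equivalently $V_d'(0)<\beta$, then $V=V_d$ and the pure refraction strategy $\pi_d^{b_d}$ is optimal in $\Pi$.
\item If $V_c(0)=0$, or equivalently $V_d'(0)=\beta$, then $V=V_c=V_d$ and both strategies are optimal in $\Pi$.
\end{enumerate}
\end{theorem}

\begin{remark}
The level $b_c$ is the first point at which $V_c'=1$. The level $b_d$ is the first point at which $V_d'=1$ if $V_d'(0)>1$, and it is $0$ otherwise. These are the thresholds used in \cite{GMRRb}. In view of Remark~\ref{rk:hyp}, Theorem~\ref{thm:main} thus contains every assertion of \cite[Theorem~4.4]{GMRRb}. The concavity of $V_d$ and $V_c$, obtained in \cite{GMRRa,GMRRb} under the stronger hypotheses, is not part of that theorem, and we neither use nor reprove it.
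\end{remark}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $v_d$ and $v_c$ be given by Proposition~\ref{prop:exist}, and let $b_d$ and $b_c$ denote their thresholds. These are finite by Proposition~\ref{prop:shape}, and $b_c>0$ because $v_c'(0)=\beta>1$. Everything else follows by looking at the last two terms of \eqref{eq:verif}.

\emph{The two subproblems.} For $v=v_d$ and $\pi\in\Pi_d$, both terms vanish, since $v(0)=0$ and $K\equiv0$. For $v=v_c$ and $\pi\in\Pi_c$, both terms vanish, since $\tau=\infty$ and $\gamma=\beta$. With the equality case of Proposition~\ref{prop:verif}, this gives
\[
V_d=v_d=J(\,\cdot\,;\pi_d^{b_d}),\qquad V_c=v_c=J(\,\cdot\,;\pi_c^{b_c}).
\]

\emph{The general problem.} Clearly $V\geq\max(V_d,V_c)$. If $V_c(0)\geq0$, take $v=V_c$. Both terms are nonpositive for every $\pi\in\Pi$, so $V=V_c$. If $V_d'(0)\leq\beta$, take $v=V_d$. Then $\gamma\leq\beta$, both terms are again nonpositive for every $\pi\in\Pi$, and so $V=V_d$.

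\emph{The two tests.} Take $v=V_d$, $x=0$ and $\pi=\pi_c^r$. Proposition~\ref{prop:verif} gives $J(0;\pi_c^r)\leq(V_d'(0)-\beta)\,k(r)$, with equality for $r=b_d$. Since $J(0;\pi_c^{b_d})\leq V_c(0)=J(0;\pi_c^{b_c})$, we obtain
\[
(V_d'(0)-\beta)\,k(b_d)\;\leq\;V_c(0)\;\leq\;(V_d'(0)-\beta)\,k(b_c).
\]
As $k(b_d)$ and $k(b_c)$ are positive and finite, the numbers $V_c(0)$ and $V_d'(0)-\beta$ are both positive, both negative or both zero. Statements (1)--(3) follow. \qed

\appendix

\section{Proof of Lemma~\ref{lem:adm}}\label{app}

We use two standard facts. First, a one-dimensional stochastic differential equation with Lipschitz coefficients has a unique strong solution, both on $\R$ \cite[Chapter~IX]{RY} and on $[0,\infty)$ with reflection at $0$ \cite{Sko,Pil}. By truncation, the same holds for locally Lipschitz coefficients up to the exit time from any compact interval. Second, It\^o's formula for continuous semimartingales remains valid for $\cC^1$ functions with a locally Lipschitz derivative, by the It\^o--Tanaka and occupation times formulas \cite[Chapter~VI]{RY}.

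\emph{Construction up to $\theta_n$.} We remove the discontinuous drift $a=\mu-F\ind_{[r,\infty)}$ in the usual way (see \cite{Zvo}), by means of the scale function
\[
S(y)=\int_0^y\exp\left(-\int_0^z\frac{2a(u)}{\sigma^2(u)}\,\diff u\right)\diff z.
\]
It is increasing, $S(0)=0$, $S'(0)=1$, and both $S$ and $S^{-1}$ have locally Lipschitz derivatives. So $(X,K)$ solves the equation defining $\pi_d^r$ or $\pi_c^r$ if and only if $Z=S(X)$ solves
\begin{equation}\label{eq:Z}
\diff Z_t=(\sigma S')(S^{-1}(Z_t))\,\diff W_t+\diff K_t,
\end{equation}
with $K\equiv0$ or with reflection at $0$, respectively. The coefficient in \eqref{eq:Z} is locally Lipschitz on $S(\R)$. Hence $(X,K)$ exists and is unique up to each $\theta_n$.

\emph{The estimate on $\theta_n$.} We use a power slightly larger than $1$, a device that also appears in \cite[Appendix~D]{GMRRb}. Let $\Lambda$ be a Lipschitz constant of $\sigma$, and let $\Phi(y)=(1+y^2)^{\alpha/2}$, where $\alpha>1$ is so close to $1$ that
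\[
\limsup_{|y|\to\infty}\frac{\cL\Phi(y)}{\Phi(y)}\leq\alpha\kappa+\tfrac12\alpha(\alpha-1)\Lambda^2<q.
\]
Then $(\cL-q)\Phi\leq C_1$ on $\R$ for some $C_1\geq0$. In It\^o's formula for $e^{-qt}\Phi(X_t)$, the dividend term is nonpositive because $\Phi'\geq0$ on $[r,\infty)$, and the $\diff K$ term vanishes because $\Phi'(0)=0$. Therefore
\[
\E_x[e^{-q\theta_n}\Phi(X_{\theta_n})]\leq\Phi(x)+C_1/q=:C_2.
\]
Either $\theta_n=n$ or $\Phi(X_{\theta_n})\geq n^\alpha$, so
\[
n\,\E_x[e^{-q\theta_n}]\leq ne^{-qn}+C_2n^{1-\alpha}\longrightarrow0.
\]
In particular $\theta_n\uparrow\infty$ almost surely, and $(X,K)$ is defined for all times.

\emph{Admissibility.} Only the cost of injections under $\pi_c^r$ needs checking. Take $f\in\cC^2(\R)$ with compact support and $f'(0)=1$. By It\^o's formula,
\[
\E_x\int_0^te^{-qs}\,\diff K_s=\E_x[e^{-qt}f(X_t)]-f(x)-\E_x\int_0^te^{-qs}\left(\tfrac12\sigma^2f''+af'-qf\right)(X_s)\,\diff s.
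\]
The right-hand side is bounded uniformly in $t$. Hence $\pi_c^r\in\Pi_c$ and $k(r)<\infty$.

\emph{Positivity of $k(r)$.} Suppose that $k(r)=0$. Starting from $x=0$, we then have $K\equiv0$, so by \eqref{eq:Z} the process $Z$ is a nonnegative local martingale with $Z_0=0$. Thus $Z\equiv0$, which contradicts \eqref{eq:Z} since $\sigma(0)>0$. \qed

\end{document}
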